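# The Limits of Flow-Reservations under a Uniform Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capacity is to be reserved in a directed network, at most $\lambda$ on each arc, so that a flow of value $T$ survives the loss of any one arc. A minimum cost flow of value $T+\lambda$ is such a reservation, and it costs at most $1+\lambda/T$ times the optimum. We show that for integral reservations this guarantee is asymptotically best possible. For every $\varepsilon>0$ and every sufficiently large fixed integer value of $T/\lambda$, it is NP-hard to achieve the ratio $1+(1-\varepsilon)\lambda/T$, even in acyclic networks.

We also show that solving the fractional problem exactly, in networks that may contain cycles, is as hard as general linear programming.

## 1 Introduction and Definitions

A reservation of capacity in a network is *resilient* if it can still carry $T$ units from a source to a destination after any single arc has failed. Brightwell, Oriolo and Shepherd [2] showed that a cheapest resilient reservation can be found by linear programming, and that the integral problem is NP-hard. In [3] they imposed an upper bound $\lambda$ on every arc, and proposed reserving a minimum cost flow of value $T+\lambda$. They proved that this costs at most twice the optimum. With a different multiplier, their proof gives the ratio $1+\lambda/T$.

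This strategy pays for $\lambda$ spare units all the way from the source to the destination. One might hope to save some fixed proportion of the overhead $\lambda/T$ by giving up the simple form of the solution, for instance by rounding the linear program. We show that no polynomial time algorithm can guarantee such a saving, unless P = NP.

More precisely, fix a large integer $K$, and let $T=K\lambda$, with $\lambda$ part of the input. We construct acyclic networks in which an unprotected flow of value $T$ costs $T$, and in which it is NP-hard to tell the following two cases apart.

- The flow-reservation, of cost $T+\lambda$, is an optimal integral reservation.
- Some integral resilient reservation costs only $T+O(K^{-1/4})\lambda$.

So, if P $\ne$ NP, the best ratio attainable in polynomial time is
$$1+\bigl(1-O(K^{-1/4})\bigr)\frac{\lambda}{T}.$$
This concerns large $T/\lambda$. We do not determine the best ratio for small values, such as $T=\lambda$.

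There are also strong inapproximability results in [2, 3], for reservations that are required to consist of arc-disjoint paths. Here the form of the reservation is unrestricted. Adjiashvili, Hommelsheim, Mühlenthaler and Schaudt [1] study the hardness of fault-tolerant flows when only some arcs can fail. Liao, Chen, Laekhanukit and Zhang [10] prove nearly tight hardness for rooted directed connectivity, in terms of the number of terminals. Their reductions block unwanted routes by saturating arcs of unit capacity, a device that is unavailable when every arc may carry $\lambda$. The closest result in form is that of Gabow, Goemans, Tardos and Williamson [7], who showed that the approximability of the smallest $k$-edge-connected spanning subgraph is $1+\Theta(1/k)$. For resilience we obtain the leading constant as well.

Our second result concerns the remark in [3] that even the fractional problem appears to lack a simple combinatorial algorithm. We show that every non-empty rational polytope in the unit cube is a coordinate projection of the set of optimal fractional reservations of some network, which may contain cycles. Itai [8] showed that two-commodity flow is as hard as linear programming, and Ding, Kyng and Zhang [4] made his reduction nearly linear in size. Our reduction has comparable size, and uses one commodity and one failure.

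We now fix notation. A network is a digraph $D=(V,A)$, possibly with parallel arcs, with a source $s$, a destination $t$ and non-negative rational costs $c_a$. The demand $T$ and the bound $\lambda\le T$ are positive integers. A *reservation* is a vector $x\in\mathbb R_+^A$, and its cost is $cx$. It is *bounded* if $x_a\le\lambda$ for all $a$. It is *$T$-resilient* if, for each arc $e$, it supports an $(s,t)$ flow of value $T$ in $D-e$.

An *$(s,t)$-set* is a node set $S$ containing $s$ but not $t$, and $\delta^+(S)$ is the set of arcs leaving it. We assume that $t$ can be reached from $s$, so resilience is equivalent to the *partial cut constraints*
$$x(\delta^+(S)-e)\ge T\qquad\text{for all $(s,t)$-sets $S$ and all } e\in\delta^+(S). \tag{1}$$

We write $\mathrm{opt}^*$ for the minimum cost of a bounded $T$-resilient reservation, and $\mathrm{opt}$ for the minimum over integral ones. The minimum cost of a bounded flow of value $M$ is denoted by $F_M$. Finally, $[k]=\{1,\dots,k\}$.

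Section 2 records the ratio $1+\lambda/T$, and relates any improvement on it to the sharing of spare capacity among several terminals. Section 3 gives examples whose integrality gap nearly attains this ratio. Section 4 builds on these examples to prove the hardness theorem. Section 5, which can be read independently, treats fractional reservations.

## 2 Flow-Reservations and Spare Capacity

A bounded flow of value $T+\lambda$ is $T$-resilient, and a cheapest one may be taken to be integral. Thus $F_T\le \mathrm{opt}^*\le\mathrm{opt}\le F_{T+\lambda}$. The next argument is that of [3, Proposition 8], with the multiplier 2 replaced by $1+\lambda/T$.

**Proposition 1** *Every feasible instance satisfies $F_{T+\lambda}\le(1+\lambda/T)\,\mathrm{opt}^*$.*

**Proof.** Given a bounded $T$-resilient $x$, put $x'_a=\min\{(1+\lambda/T)x_a,\lambda\}$, so that $x'\ge x$. If a cut $\delta^+(S)$ contains an arc $e$ with $x'_e=\lambda$, then $x'(\delta^+(S))\ge\lambda+T$ by (1). Otherwise $x'(\delta^+(S))=(1+\lambda/T)\,x(\delta^+(S))\ge T+\lambda$. Hence $x'$ supports a flow of value $T+\lambda$. □

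From now on $T=K\lambda$, where $K$ is a positive integer. A *supply network* is an acyclic digraph with non-negative costs, a source $s$, and $K+1$ *terminals* $t_1,\dots,t_{K+1}$ with no outgoing arcs. For a capacity vector $y$ on its arcs, let $f_i(y)$ be the maximum value of an $(s,t_i)$ flow, and put
$$f(y)=\sum_{i=1}^{K+1}f_i(y).$$
The flows in this sum need not be simultaneously feasible.

The *completion* of a supply network is formed by adding a destination $t$ and, for each $i$, the following arcs:

- one arc $e_i=(s,t_i)$ of cost 0;
- $\lambda$ parallel arcs $(t_i,t)$ of cost 1.

Every unit entering $t$ costs at least 1, and the new arcs can carry $T+\lambda$ units at this price. So the completion has $F_T=T$ and $F_{T+\lambda}=T+\lambda$.

**Lemma 2** *The completion of a supply network has the following properties.*

*(i) If $y$ is bounded and $f_i(y)\ge\lambda$ for all $i$, then there is a bounded $T$-resilient reservation of cost $T+1+cy$. It is integral if $y$ is.*

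*(ii) Suppose that $f(y)\le K\,cy$ for every integral $y\ge0$ with $cy\le\lambda$. Then every integral $T$-resilient reservation, bounded or not, costs at least $T+\lambda$.*

**Proof.** (i) Reserve $y$ in the supply network and $\lambda$ on each $e_i$. Reserve one unit on each arc $(t_i,t)$ with $i\le K$, and on one arc $(t_{K+1},t)$. The new arcs then support a flow of value $T+1$. If $e_i$ fails, for some $i\le K$, we send its $\lambda$ units through the supply network instead. Any other failure destroys at most one unit.

(ii) Let $x$ be integral and $T$-resilient, and let $y$ be its restriction to the supply network. Let $X_i$ be the total reserved from $t_i$ to $t$, and put $X=\sum_iX_i$. Then $cx=X+cy$ and $X\ge T$, so we may assume that $cy\le\lambda$.

When $e_i$ fails, at most $f_i(y)$ units can reach $t_i$. Therefore $X-X_i+f_i(y)\ge T$. Summing over $i$ gives
$$(K+1)T\le KX+f(y)\le K(X+cy),$$
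and so $cx\ge T+\lambda$. □

## 3 The Integrality Gap

We need supply networks in which fractional capacity can be shared among the terminals far better than integral capacity can, however large $\lambda$ is. We start from the graph used by Zosin and Khuller [13] for the directed Steiner tree problem. Our way of counting the terminals reached is adapted from the analysis of that example; see also Li and Laekhanukit [9].

For $2\le g<k$, let $Z(k,g)$ be the bipartite graph whose *small* nodes are the $(g-1)$-subsets of $[k]$ and whose *large* nodes are the $g$-subsets. Adjacency is given by inclusion.

A *$d$-lift* of a graph $Z$ has node set $V(Z)\times[d]$. For each edge $uv$ of $Z$, it has a perfect matching between $\{u\}\times[d]$ and $\{v\}\times[d]$. We say that $(v,r)$ lies *over* $v$, and we call it small or large according as $v$ is. The following is a standard first moment argument.

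**Lemma 3** *Let $Z$ be a simple graph with $z$ nodes, and let $\beta=1/(16z)$. For every $d$, there is a $d$-lift of $Z$ in which each set of $r\le\beta d$ nodes spans at most $2r$ edges.*

**Proof.** Choose the matchings independently and uniformly at random. For $r\le\beta d$, any $2r$ prescribed pairs are all edges with probability at most $(d-2r)^{-2r}\le(2/d)^{2r}$. So the probability that some $r$ nodes span $2r$ or more edges is at most
$$\Bigl(\frac{ezd}{r}\Bigr)^r\Bigl(\frac{er}{4}\Bigr)^{2r}\Bigl(\frac2d\Bigr)^{2r}=\Bigl(\frac{e^3zr}{4d}\Bigr)^r\le3^{-r}.$$
The sum over $r\ge1$ is less than 1. □

Our supply networks have two kinds of component.

- A *cell* is a copy of such a lift of $Z(k,g)$, with its edges directed from small nodes to large ones. Each small node receives a *feed arc* from $s$.
- A *relay* is an arc with two new end nodes. To *attach* it to a large node is to add an arc from that node to its tail. It *serves* a terminal if we add an arc from its head to that terminal.

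Only feed arcs and relays will have non-zero cost.

Given capacities $y$, let $Y_1$ be the total on the feed arcs and $Y_2$ the total on the relays. The *weight* $w(v)$ of a small node $v$ is the capacity of its feed arc. The weight of a large node is the total capacity of the relays attached to it. A flow from $s$ to a terminal sends at most $\min\{w(u),w(v)\}$ along an edge $uv$ of a cell. For a cell $\kappa$, put
$$W_\kappa=\sum_{v\in\kappa}w(v),\qquad p_\kappa=\Bigl\lfloor\frac{W_\kappa}{\beta d}\Bigr\rfloor,\qquad \Phi_\kappa=\sum_{uv\in E(\kappa)}\min\{w(u),w(v)\}.$$

**Lemma 4** *If $y$ is integral, then every cell $\kappa$ satisfies*
$$\Phi_\kappa\le2W_\kappa+g\sum_{v\in\kappa\ \mathrm{large}}\min\{w(v),p_\kappa\}.$$

**Proof.** For $\tau=1,2,\dots$, let $S_\tau$ be the set of nodes of $\kappa$ with weight at least $\tau$. Then $\Phi_\kappa$ is the sum over $\tau$ of the number of edges spanned by $S_\tau$.

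If $\tau>p_\kappa$, then $|S_\tau|\le W_\kappa/\tau<\beta d$, so $S_\tau$ spans at most $2|S_\tau|$ edges. If $\tau\le p_\kappa$, then $S_\tau$ spans at most $g$ edges for each of its large nodes, since these have degree $g$. Summing over $\tau$ gives the result. □

**Theorem 5** *For all integers $K\ge3$ and $\lambda\ge1$, there is an acyclic instance with $T=K\lambda$ such that*
$$\mathrm{opt}=T+\lambda\qquad\text{and}\qquad \mathrm{opt}^*\le T+1+\frac{7\lambda}{\sqrt K}.$$

**Proof.** Take $k=K+1$, $g=\lceil\sqrt k\,\rceil$ and $d>K\lambda/\beta$, and use a single cell. To each large node $(B,r)$ attach its own relay, serving the terminals $t_i$ with $i\in B$. Feed arcs cost $(g+1)/K$ and relays cost $2/K$. The instance is the completion of this supply network.

Let $y$ be integral, with $cy\le\lambda$. Then $W_\kappa=Y_1+Y_2\le K\lambda<\beta d$, so $p_\kappa=0$. For each $i$, decompose a maximum $(s,t_i)$ flow into paths. If one of these paths uses an edge lying over $J\subset B$, then either $i\in J$ or $B=J\cup\{i\}$.

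A feed arc carries paths of the first kind for at most $g-1$ terminals. An edge of the cell carries paths of the second kind for just one terminal. By Lemma 4,
$$f(y)\le(g-1)Y_1+\Phi_\kappa\le(g+1)Y_1+2Y_2=K\,cy.$$
Lemma 2(ii) now gives $\mathrm{opt}=T+\lambda$.

For each $i$, the edges lying over the pairs $B-i\subset B$ with $i\in B$ form a matching of size $m=d\binom{k-1}{g-1}$. They extend to $m$ arc-disjoint $(s,t_i)$ paths. So the vector $y$ that equals $\lambda/m$ on every arc satisfies the hypothesis of Lemma 2(i). It has
$$Y_1=\frac{\lambda k}{k-g+1}\le2\lambda,\qquad Y_2=\frac{\lambda k}{g}\le\lambda\sqrt k.$$
As $g+1\le2\sqrt k$, its cost is at most $6\lambda\sqrt k/K\le7\lambda/\sqrt K$. □

By Proposition 1 and Theorem 5, the worst integrality gap is $1+(1-o(1))\lambda/T$ as both $\lambda$ and the integer $T/\lambda$ tend to infinity.

## 4 Hardness of Integral Reservations

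We shall use many cells, and attach each relay to $g$ of them. Call a cell *heavy* if $p_\kappa>0$. By Lemma 4, integral capacity can be shared well only inside heavy cells. We arrange that many relays can meet more than one heavy cell only if a given formula is satisfiable.

Two ideas here come from the theory of probabilistically checkable proofs. Requiring that no two members of a tuple agree is the form of soundness used by Feige [6]. The cells play the part of the expanders used for degree reduction, as in Dinur [5] and Moshkovitz and Raz [11].

### 4.1 Labelled Tuples

We use three published results.

(A) A *3CNF-5 formula* has three distinct variables in each clause, and each variable lies in exactly five clauses. For some $\eta>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses [6]. We call the latter *far from satisfiable*.

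(B) Suppose that a two-prover one-round game has value at most $1-\eta'<1$, and that each prover has seven possible answers. Then its $\ell$-fold parallel repetition has value at most $\rho^\ell$, where $\rho<1$ depends only on $\eta'$ [12].

(C) For each $\gamma>0$ there are arbitrarily large constants $\Delta_1$ with the following property. For every $n_0$, one can construct in polynomial time a symmetric non-negative integer $n_0\times n_0$ matrix with row sums $\Delta_1$, whose norm on the vectors of sum zero is at most $\gamma\Delta_1/2$. A power of a constant-degree expander with loops will do; see [5, Section 2].

**Lemma 6** *Fix an integer $g\ge2$ and reals $C\ge1$ and $0<\delta<1$. There are an integer $d$, a finite label set $\Sigma$, and a polynomial time algorithm that turns a 3CNF-5 formula into*

- *a set $U$, whose size we denote by $n$;*
- *a symmetric relation, called compatibility, on $U\times\Sigma$;*
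- *a multiset $\mathcal H$ of $nd$ tuples $h\in U^g$, in which each element of $U$ occurs exactly $d$ times in each position.*

*These have the following properties.*

*(i) If the formula is satisfiable, there is a map $\sigma:U\to\Sigma$ such that $(u,\sigma(u))$ and $(v,\sigma(v))$ are compatible for all $u,v\in U$.*

*(ii) Suppose that the formula is far from satisfiable. Let $j\ne j'$ be positions, and let $p,p':U\times\Sigma\to\mathbb Z_+$ have totals satisfying $|p|+|p'|\le Cn$. Write $p(u)=\sum_\alpha p(u,\alpha)$, and similarly for $p'$. Call $h$ linked if some $(h_j,\alpha)$ in the support of $p$ is compatible with some $(h_{j'},\alpha')$ in the support of $p'$. Then*
$$\sum_{h\ \mathrm{linked}}\min\{p(h_j),p'(h_{j'})\}\le\delta d\,(|p|+|p'|). \tag{2}$$

**Proof.** Put $\gamma=\delta/2$ and $\Lambda=2C/\gamma^2$. Suppose that the formula has $n_0$ clauses. The labels of a clause are its seven satisfying assignments, and two labelled clauses are compatible if they agree on their common variables.

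Let $G_{uv}$ be the number of variables common to the clauses $u$ and $v$. Then $G$ is symmetric, with diagonal entries 3 and row sums 15. Let $H$ be the sum of $G$ and a matrix from (C) with $\Delta_1\ge30/\gamma$. The row sums of $H$ equal $\Delta=\Delta_1+15$, and its norm on the vectors of sum zero is at most $\gamma\Delta$.

Consider the game in which the provers receive $u$ and $v$ with probability $(H^2)_{uv}/(n_0\Delta^2)$, and must return compatible labels. Given their strategies, assign to each variable the value that the second prover gives it in some fixed clause containing it. For each clause $u$ violated by this assignment, the provers lose on some pair $(u,v)$ with $G_{uv}\ge1$. For such a pair, $(H^2)_{uv}\ge G_{uu}G_{uv}\ge1$.

So, if the formula is far from satisfiable, the game has value at most $1-\eta/\Delta^2$. By (B), there is a constant $\ell$ for which the $\ell$-fold repetition then has value at most $\gamma^2/(2\Lambda^2)$.

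Let $U$ be the set of sequences of $\ell$ clauses, let $\Sigma=[7]^\ell$, and require compatibility in every coordinate. Put $\widehat H=H^{\otimes\ell}$. Give the tuple $h$ multiplicity
$$\sum_{u\in U}\prod_{j=1}^g\widehat H_{u,h_j}.$$
Each element then occurs $d=\Delta^{\ell g}$ times in each position. A satisfying assignment provides the map in (i).

We turn to (ii). For a uniformly random $h\in\mathcal H$, the pair $(h_j,h_{j'})$ has distribution $\widehat H^2/(n\Delta^{2\ell})$. This is the distribution of questions in the repeated game. Also, $\widehat H^2/\Delta^{2\ell}$ has norm at most $\gamma$ on the vectors of sum zero. Splitting indicator vectors into a constant part and a part of sum zero gives, for all $X,X'\subseteq U$,
$$|\{h:h_j\in X,\ h_{j'}\in X'\}|\le d\Bigl(\frac{|X||X'|}{n}+\gamma\sqrt{|X||X'|}\Bigr). \tag{3}$$

*Claim.* At most $\gamma^2nd$ tuples are linked.

At most $dCn/\Lambda=\gamma^2nd/2$ tuples have $p(h_j)>\Lambda$ or $p'(h_{j'})>\Lambda$. Let the first prover answer a question $u$ with a uniformly random label $\alpha$ such that $p(u,\alpha)>0$, if there is one. Let the second prover do the same with $p'$, independently. Since $p$ and $p'$ are integral, the provers win on each remaining linked tuple with probability at least $\Lambda^{-2}$. By the choice of $\ell$, there are at most $\gamma^2nd/2$ such tuples. *(End of Claim.)*

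For $\tau=1,2,\dots$, put $X_\tau=\{u:p(u)\ge\tau\}$ and $X'_\tau=\{u:p'(u)\ge\tau\}$. Let $m_\tau$ be the number of linked tuples with $h_j\in X_\tau$ and $h_{j'}\in X'_\tau$. Then
$$m_\tau\le2\gamma d\,(|X_\tau|+|X'_\tau|).$$
This follows from the Claim if $|X_\tau|\ge\gamma n$, and from (3) if $|X_\tau|<\gamma n$. Summing over $\tau$ gives (2). □

### 4.2 The Reduction

**Theorem 7** *Fix an integer $K\ge2400$, and let $g=\lfloor(K+1)^{1/4}\rfloor$. Consider acyclic instances with $T=K\lambda$, $F_T=T$ and $F_{T+\lambda}=T+\lambda$, where $\lambda$ is part of the input and is written in unary. It is NP-hard to distinguish between the cases*
$$\mathrm{opt}\le T+\frac{6\lambda}{g}\qquad\text{and}\qquad\mathrm{opt}=T+\lambda.$$
*This remains true if the upper bounds are dropped from the definition of $\mathrm{opt}$.*

**Proof.** Note that $g\ge7$. We choose the constants in the following order. Put
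$$k=\lceil(K+1)/g\rceil\ge g^3,\qquad N=\binom kg,$$
and let $\beta$ be the constant of Lemma 3 for $Z(k,g)$. Apply Lemma 6 to the given formula, with
$$C=\frac{KN^g}{\beta},\qquad\delta=\frac{\beta}{g^2N}.$$
This determines the constant $d$. We then fix a $d$-lift as in Lemma 3, which is possible because $\beta$ does not depend on $d$. Finally, set
$$\lambda=\binom{k-1}{g-1}N^{g-1}nd.$$

We now describe a supply network. Our instance will be its completion.

*Terminals.* These are any $K+1$ of the pairs $(j,i)\in[g]\times[k]$.

*Cells.* A *type* is a sequence $B=(B_1,\dots,B_g)$ of $g$-subsets of $[k]$. There is one cell for each choice of a position $j\in[g]$, a sequence $(B_{j'})_{j'\ne j}$ of $g$-subsets, an element $u\in U$ and a label $\alpha\in\Sigma$. We denote it by $\kappa(B,j,u,\alpha)$. It does not depend on $B_j$, so each cell arises from exactly $N$ types.

For each $j$, choose numbers $r_j(h)\in[d]$ so that $h\mapsto(h_j,r_j(h))$ is a bijection from $\mathcal H$ to $U\times[d]$. Let $v(B,h,j,\alpha)$ be the large node $(B_j,r_j(h))$ of the cell $\kappa(B,j,h_j,\alpha)$. Every large node of every cell receives exactly one such name.

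*Relays.* There is a relay $(B,h,\alpha_1,\dots,\alpha_g)$ for each type $B$, each $h\in\mathcal H$, and each sequence of labels for which the pairs $(h_j,\alpha_j)$ are pairwise compatible. It is attached to the $g$ nodes $v(B,h,j,\alpha_j)$, $j\in[g]$. It serves all terminals $(j,i)$ with $i\in B_j$.

*Costs.* Feed arcs cost $(g^2+2)/K$ and relays cost $4g/K$. Thus
$$K\,cy=(g^2+2)Y_1+4gY_2. \tag{4}$$

Both $\lambda$ and the size of the completion are $O(n)$, so the construction takes polynomial time.

SATISFIABLE FORMULAS

Let $\sigma$ be as in Lemma 6(i). Let $y$ equal 1 on the following arcs, and 0 elsewhere:

- the feed arcs of the cells $\kappa(B,j,u,\sigma(u))$;
- the relays $(B,h,\sigma(h_1),\dots,\sigma(h_g))$;
- all arcs of cost 0.

Fix a terminal $(j,i)$. Exactly $\lambda$ of the chosen relays serve it, one for each pair $(B,h)$ with $i\in B_j$. They are attached to the distinct large nodes $v(B,h,j,\sigma(h_j))$. Each of these nodes has a neighbour over $B_j-i$, whose feed arc has been chosen. These neighbours are distinct, because a small node over $J$ has only one neighbour over $J\cup\{i\}$. Hence $y$ supports $\lambda$ arc-disjoint paths to the terminal.

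Counting the chosen arcs gives
$$Y_1=gN^{g-1}n\binom{k}{g-1}d=\frac{gk\lambda}{k-g+1},\qquad Y_2=N^gnd=\frac{k\lambda}{g}.$$
Since $k\ge g^3$ and $g\ge7$, we have $g^3+2g\le1.1(k-g+1)$. So (4) gives $K\,cy\le5.1k\lambda$. Also $k\le(K+g)/g\le1.01K/g$, and therefore $cy\le5.5\lambda/g$. As $\lambda\ge2g$, Lemma 2(i) shows that $\mathrm{opt}\le T+6\lambda/g$.

FORMULAS FAR FROM SATISFIABLE

Let $y\ge0$ be integral, with $cy\le\lambda$. By Lemma 2(ii), it suffices to prove that $f(y)\le K\,cy$.

Each relay is attached to $g$ nodes, so the total weight of all cells is $W=Y_1+gY_2$. By (4), $W\le K\lambda$. Hence
$$\sum_\kappa p_\kappa\le\frac{W}{\beta d}\le Cn. \tag{5}$$
Put
$$Q=\sum_\kappa\ \sum_{v\in\kappa\ \mathrm{large}}\min\{w(v),p_\kappa\}.$$

*Claim 1.* $f(y)\le(g^2-1)Y_1+2W+gQ$.

Decompose a maximum flow to each terminal into paths. Each path uses one feed arc and one edge of a cell. Suppose that the cell is $\kappa(B,j,u,\alpha)$, and that the edge lies over $J\subset J\cup\{i\}$. The path then ends either in the set
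$$(\{j\}\times J)\ \cup\ \bigcup_{j'\ne j}(\{j'\}\times B_{j'})$$
or at the terminal $(j,i)$.

The displayed set has $g^2-1$ elements and is determined by the feed arc. So paths of the first kind contribute at most $(g^2-1)Y_1$ to $f(y)$. The terminal $(j,i)$ is determined by the edge, so paths of the second kind contribute at most $\sum_\kappa\Phi_\kappa$. By Lemma 4, this is at most $2W+gQ$. *(End of Claim.)*

*Claim 2.* $Q\le Y_2+W/g$.

Fix a type $B$, and define $p_j(u,\alpha)=p_{\kappa(B,j,u,\alpha)}$ for $j\in[g]$. Fix also a tuple $h$. Let $Y(B,h)$ be the total capacity of the relays with this type and tuple, and put
$$q_j=\sum_\alpha\min\{w(v(B,h,j,\alpha)),\,p_j(h_j,\alpha)\}.$$
Then $Q$ is the sum of the $q_j$ over all $B$, $h$ and $j$.

Say that distinct positions $j,j'$ are *linked* if $h$ is linked with respect to $p_j$ and $p_{j'}$, in the sense of Lemma 6. We show that
$$\sum_jq_j\le Y(B,h)+\sum_{\substack{j<j'\\ \mathrm{linked}}}\min\{p_j(h_j),p_{j'}(h_{j'})\}. \tag{6}$$

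List the positions in non-decreasing order of $p_j(h_j)$. If $j$ is linked to a position $j'$ later in the list, then $q_j\le p_j(h_j)$, which is the term of (6) for the pair $\{j,j'\}$. Different positions $j$ are charged in this way to different pairs.

No two of the remaining positions are linked. For each of them, $q_j$ is at most the total capacity of those relays $(B,h,\alpha_1,\dots,\alpha_g)$ that have $p_j(h_j,\alpha_j)>0$. A relay counted for two positions would link them, because its labels are compatible. So the remaining positions contribute at most $Y(B,h)$, and (6) follows.

Different positions use different cells, so (5) gives $|p_j|+|p_{j'}|\le Cn$ for $j\ne j'$. We may therefore sum (6) over $h$ and apply (2) to each pair of positions. The type $B$ contributes at most
$$\sum_hY(B,h)+\delta dg\sum_j|p_j|$$
to $Q$. Now sum over $B$, recalling that each cell arises from $N$ types. By (5),
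$$Q\le Y_2+\delta dgN\sum_\kappa p_\kappa\le Y_2+\frac{\delta gN}{\beta}\,W=Y_2+\frac Wg.$$
*(End of Claim.)*

The two claims and (4) give
$$f(y)\le(g^2-1)Y_1+3W+gY_2=(g^2+2)Y_1+4gY_2=K\,cy.$$
So every integral $T$-resilient reservation, bounded or not, costs at least $T+\lambda$. The flow-reservation attains this cost, and the theorem follows from (A). □

**Corollary 8** *Assume that P $\ne$ NP.*

*(i) Let $K$ and $g$ be as in Theorem 7. No polynomial time algorithm approximates the bounded integral problem with $T=K\lambda$ within the ratio*
$$1+\Bigl(1-\frac7g\Bigr)\frac{\lambda}{T}.$$

*(ii) There is no constant $\rho$ for which a polynomial time algorithm always finds a feasible integral reservation $x$ with $cx-F_T\le\rho\,(\mathrm{opt}-F_T)$. This holds both with a uniform upper bound and with no upper bounds.*

**Proof.** For (i), the ratio between the two cases of Theorem 7 is
$$\frac{K+1}{K+6/g}=1+\frac{1-6/g}{K+6/g}>1+\frac{1-7/g}{K}.$$
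For (ii), apply the theorem with $g>6\rho$. □

Part (ii) says that the extra cost of protecting a connection cannot be approximated within any constant factor, although the total cost can be approximated within a factor of 2.

## 5 Optimal Fractional Reservations

An optimal acyclic flow-reservation can be described by two families of arc-disjoint paths [3]. We now show that optimal fractional reservations in general can be as complicated as the solutions of any linear program. The proof passes through flows in which certain arcs must carry equal amounts, as does Itai's reduction [8]. Here the equalities come from the partial cut constraints: if (1) is tight for two arcs of one cut, then those arcs have the same capacity.

Let $G$ be a digraph on nodes $s=v_0,v_1,\dots,v_m=t$, with every arc directed towards the higher index. For $q\in[m]$, let $I_q$ be the set of arcs leaving $\{v_0,\dots,v_{q-1}\}$. Suppose that we are given a set $E_q\subseteq I_q$, possibly empty, of arcs *marked* in this cut. Call a flow *balanced* if, for each $q$, every arc of $E_q$ carries at least as much as any other arc of $I_q$.

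Form a network $D$ from $G$ by adding, for each $q$, one *spare arc* $a_q=(v_{q-1},v_q)$ and $K+1$ *back arcs* $(v_q,v_{q-1})$. Define the cost vector $c$, and a number $c^*$, by
$$cx=\sum_{q=1}^m\ \sum_{e\in E_q+a_q}x(I_q+a_q-e),\qquad c^*=T\sum_{q=1}^m(|E_q|+1).$$

**Lemma 9** *Let $T=K\lambda$. Every bounded $T$-resilient reservation in $D$ costs at least $c^*$. The restrictions to $G$ of those that cost exactly $c^*$ are precisely the bounded balanced flows of value $T$.*

**Proof.** By (1), each term in the expression for $cx$ is at least $T$. Suppose that all the terms equal $T$. Taking $e=a_q$ gives $x(I_q)=T$ for every $q$, so $x$ restricts to a flow of value $T$ in $G$. Now (1) gives $x_e\le x_{a_q}$ for every $e\in I_q$, and equality holds for $e\in E_q$. So the flow is balanced.

Conversely, take a bounded balanced flow of value $T$. Reserve on $a_q$ the largest amount carried by an arc of $I_q$, and reserve $\lambda$ on every back arc. The cost is $c^*$, and (1) holds for the sets $\{v_0,\dots,v_{q-1}\}$. Any other $(s,t)$-set contains some $v_q$ but not $v_{q-1}$. It is therefore left by $K+1$ back arcs, and it too satisfies (1). □

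**Theorem 10** *Fix an integer $K\ge1$. Suppose that $P=\{z\ge0:Mz=b\}$ is contained in $[0,1]^n$. Here $M$ has no zero row or column, and $M$ and $b$ together have $\nu$ non-zero entries, all integers of at most $\ell$ bits.*

*One can construct in polynomial time an instance with $T=K\lambda$, a list of $n$ of its arcs, and a number $c^*$, with the following properties.*

*(i) The costs are integers. The number of arcs, the costs and $T$ are all $O(\nu\ell)$.*

*(ii) Every bounded $T$-resilient reservation costs at least $c^*$. The restrictions to the listed arcs of those that cost exactly $c^*$ are precisely the points of $P$.*

**Proof.** We first remove the large coefficients. Write $z_{i,0}=z_i$ for $i\in[n]$, and let $z_{0,0}$ stand for the constant 1. For $0\le i\le n$ and $1\le r\le\ell$, introduce a variable $z_{i,r}$ and the equation $z_{i,r-1}=z_{i,r}+z_{i,r}$. Divide each row of $Mz=b$ by $2^\ell$, expand its coefficients in binary, and express it in terms of the $z_{i,r}$.

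After negative terms have been moved across, each equation equates two sums of *terms*, where a term is a variable or the constant 1. There are $R=O(\nu\ell)$ terms in all, and $R\ge2$. In any non-negative solution, every term lies in $[0,1]$. Put $\lambda=2R$ and $T=K\lambda$.

The digraph $G$ consists of $s$, followed by a chain of *stages*: first one for each variable, and then one for each equation. A stage leads from a *junction* $u$ to the next junction $u'$. It has middle nodes $w_1,\dots,w_r$, placed between $u$ and $u'$ in the ordering, and arcs $(u,w_i)$ and $(w_i,u')$. We mark the arcs $(u,w_i)$ in the cut just after $u$, and the arcs $(w_i,u')$ in the cut just before $u'$. The last junction is $t$.

The stage of a variable has one middle node for each occurrence of that variable. The stage of an equation has two middle nodes, one for each side. Each term has a *term arc*, which ends at the middle node for its side of its equation. If the term is an occurrence of a variable, the arc starts at the middle node for that occurrence. If the term is a constant, the arc starts at $s$.

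Let $R_0$ be the number of constant terms. Add $\lambda-R_0$ arcs from $s$ to the first junction, and $T-\lambda$ arcs from $s$ to $t$. Exactly $T$ arcs now leave $s$, and we mark all of them in the first cut.

Consider a balanced flow of value $T$. Each arc leaving $s$ carries 1. Within a stage, the arcs $(u,w_i)$ carry equal amounts, and so do the arcs $(w_i,u')$. By conservation at the middle nodes, all term arcs of one variable carry the same amount, and the two sides of each equation have equal sums. The flow therefore gives a non-negative solution of the system.

Conversely, take a non-negative solution. Put the value of each term on its term arc, and put 1 on every arc leaving $s$. The amount left to travel along the chain at a junction is $\lambda$ minus the total on the term arcs passing over that junction. This lies between $R$ and $\lambda$. Divide it equally among the stage arcs leaving the junction, and equally among those entering it. The result is a bounded flow of value $T$.

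A stage has at most $R$ middle nodes, so every stage arc carries at least 1. In a cut with marked arcs, the unmarked arcs are term arcs or arcs $(s,t)$, and they carry at most 1. So the flow is balanced.

Now list one term arc for each of $z_1,\dots,z_n$, and apply Lemma 9 to obtain (ii). The network has $O(R)$ arcs. Each arc is marked at most once, so every cost is at most $\sum_q(|E_q|+1)=O(R)$. This proves (i). □

Every rational polytope in the unit cube is a coordinate projection of a set $P$ as above, obtained by adding suitably scaled slack variables. Moreover, any rational linear feasibility problem can be put into this form in polynomial time, by bounding and scaling its variables. An exact algorithm for fractional resilience would therefore solve general linear programs. The case $K=1$ shows that upper bounds are not responsible for this, since no arc ever needs more than $T$ units.

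For a concrete example, apply Theorem 10 to the single equation $2^\ell z=1$. The resulting network has $O(\ell)$ arcs and integer data of magnitude $O(\ell)$. Yet every optimal reservation uses each of the capacities $1/2,1/4,\dots,2^{-\ell}$.
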